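# The Rank of Multivariate CDFs and Copulas under Tensor Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensor models of cumulative distribution functions (CDFs) are universal if the rank is large enough. We determine how large it must be in high dimension. Every CDF of $N$ variables is within uniform error $\varepsilon$ of a naive Bayes model with $O(N/\varepsilon^2)$ hidden states, namely the empirical CDF of a sample. We prove that factorization cannot improve on this in the worst case. Whenever $1/\varepsilon$ is polynomially related to $N$, there is a CDF, and a copula, such that *every* balanced matrix unfolding of *every* $\varepsilon$-approximation has rank $\Omega(N/\varepsilon^2)$. The optimal rank is therefore $\Theta(N/\varepsilon^2)$ for naive Bayes models, unconstrained Canonical Polyadic decompositions, tensor trains and hierarchical Tucker models, in any ordering of the variables. For naive Bayes models the result extends to constant $\varepsilon$. The proof rests on a new inequality for bounded low-rank matrices, which also yields explicit point sets on which the Johnson–Lindenstrauss lemma is tight.

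## 1 Introduction

Tensor factorization gives tractable models of multivariate distributions. Amiridi and Sidiropoulos [1] proposed to factor the grid-sampled CDF, or the copula, instead of the probability mass function (PMF). Their Canonical Polyadic decomposition (CPD) is a latent variable naive Bayes model. They observe that some finite rank represents any grid-sampled CDF, and their estimator rests on the single assumption that a *small* rank approximates it well.

This leaves open what rank is needed when nothing is known about the distribution. For PMFs in total variation, the answer is exponential in the number of variables $N$. For CDFs it is at most $O(N/\varepsilon^2)$, because one can store that many samples.

A stored sample, however, uses very little of the freedom of a tensor model. The hidden states could carry arbitrary product distributions. The factors could be signed, or arranged in a tree. One could even allow arbitrary functions of half of the variables. We show that, in the worst case, all of this together saves only a constant factor.

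### 1.1 Contributions

- **The optimal rank.** For $N^{-A}\le\varepsilon\le N^{-1/A}$, with $A$ any constant, the worst-case rank is $\Theta(N/\varepsilon^2)$ in all the formats above. One distribution is hard for all of them (Theorem 1).
- **The model of [1].** For naive Bayes models the same order holds for all $N^{-A}\le\varepsilon\le c_A$ (Theorem 2).
- **An inequality for low-rank matrices.** We bound the bilinear part of a bounded low-rank matrix, without the logarithmic loss of the classical $K$-convexity estimate (Theorem 3).
- **Explicit hard sets for dimension reduction.** We give explicit sets of $M$ points that need dimension $\Omega(\varepsilon^{-2}\log M)$, for $1/\varepsilon$ of the order of any fixed power of $\log M$ (Corollary 1).

## 2 Background

### 2.1 Related work

**Tensor models of distributions:** Every joint PMF is a naive Bayes model [2], but $N$ binary variables can require $2^{N-1}$ hidden states [3]. Tree and tensor-train models of distributions appear in [4,5]. Upper bounds for entrywise low-rank approximation are given in [6,7].

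**Approximation by points:** The sampling bound $O(N/\varepsilon^2)$ is classical in discrepancy theory [8], and Dick [9] proved that its exponents are optimal for the uniform distribution. In fixed dimension, $O(\varepsilon^{-1}\log^{N-1/2}(1/\varepsilon))$ points suffice for any distribution [10], which is nearly tight [11]. Some lower limit on $\varepsilon$ is therefore necessary in our theorems. Lower bounds on the number of points do not bound the rank: the uniform CDF has rank one.

**Sketching:** Liberty, Mitzenmacher, Thaler and Ullman [12] showed that sampling is essentially optimal, in bits, for storing itemset frequencies. These are CDF values of binary data. By rounding parameters, their result gives the naive Bayes bound up to logarithmic factors. A count of bits yields only about $\sqrt N/\varepsilon$ for tensor trains, which have $O(NR^2)$ parameters. It yields nothing for unfoldings, whose factors have exponentially many entries.

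**Approximate rank:** Alon's bound for the identity matrix [13] misses the Johnson–Lindenstrauss bound by a factor $\log(1/\varepsilon)$. Larsen and Nelson [14], and then Alon and Klartag [15], removed this factor by counting over large families of matrices. That argument is unavailable here. A CDF is described to accuracy $\varepsilon$ by far fewer bits than one factor of its unfolding. We know of no earlier explicit example attaining the tight bound as $\varepsilon\to0$.

**Borrowed ideas:** Our first estimate, Lemma 3, follows Pisier's proof that the $K$-convexity constant is logarithmic in the dimension [16]. Testing a matrix against signs of correlated Gaussians comes from proofs of Grothendieck's inequality. Spectral truncation of a random matrix is in the spirit of Haagerup and Musat [17]. The end of the proof of Theorem 2 is the hypergraph discrepancy argument of Erdős and Spencer [18].

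### 2.2 Notation, Definitions, and Preliminaries

We write $[N]=\{1,\dots,N\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a random matrix, $\|Y\|_{L^r}=(\mathbb E\|Y\|^r)^{1/r}$. Constants hidden in $\lesssim$, and the meaning of "large", depend only on a fixed parameter $A\ge1$.

**Tensor preliminaries:** A CPD of rank $R$ is a function
$$G(x)=\sum_{h=1}^R\lambda_h\prod_{i=1}^N G_{i,h}(x_i).$$
It is a *naive Bayes model* if $\lambda$ is a probability vector and every $G_{i,h}$ is a CDF.

For $S\subset[N]$, let $\operatorname{rank}_S(G)$ be the least $R$ such that
$$G(x)=\sum_{h=1}^R\phi_h(x_S)\,\psi_h(x_{[N]\setminus S})$$
for some real functions $\phi_h,\psi_h$. Call $S$ *balanced* if $N/3\le|S|\le2N/3$.

A CPD of rank $R$ has $\operatorname{rank}_S\le R$ for every $S$. A tensor train, or a hierarchical Tucker model on a binary tree, with all ranks at most $R$ has $\operatorname{rank}_S\le R$ for some balanced $S$. This is because every binary tree has an edge that splits its leaves in a balanced way.

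**Gaussian preliminaries:** Let $Y$ be a centered Gaussian $m\times m$ matrix. Put $\sigma^2=\max(\|\mathbb EYY^T\|,\|\mathbb EY^TY\|)$, and let $\tau^2$ be the spectral norm of the covariance matrix of its entries. For $r\ge\log 2m$,
$$\|Y\|_{L^r}\lesssim\sqrt r\,\sigma, \tag{1}$$
$$\|Y\|_{L^r}\lesssim\sigma+r^{3/2}\tau. \tag{2}$$
Here (1) is the noncommutative Khintchine inequality [19]. Inequality (2) is the bound $\mathbb E\|Y\|\lesssim\sigma+\tau\log^{3/2}(2m)$ of Bandeira, Boedihardjo and van Handel [20], combined with Gaussian concentration.

Let $b,b'$ be independent standard Gaussian vectors, and let $Q$ be a bilinear map into a normed space. Gaussian decoupling gives
$$\|Q(b,b)-\mathbb EQ(b,b)\|_{L^r}\le2\|Q(b,b')\|_{L^r}. \tag{3}$$
If the space is Euclidean, hypercontractivity gives $\|Q(b,b')\|_{L^r}\le r\|Q(b,b')\|_{L^2}$ for $r\ge2$.

## 3 Methodology

### 3.1 The rank of a multivariate CDF

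We measure error in the uniform norm, which controls each individual CDF value.

**Upper bound:** Lower orthants in $\mathbb R^N$ have VC dimension $N$. Hence the empirical CDF of $R$ samples has expected uniform error $O(\sqrt{N/R})$ [21]. It is a naive Bayes model of rank $R$, and it has rank at most $R$ in every format above. So rank $O(N/\varepsilon^2)$ always suffices.

No such bound holds for PMFs. If $Z$ is uniform on $\{0,1\}^{N/2}$, the PMF of $(Z,Z)$ unfolds to $2^{-N/2}I$. The entrywise $\ell_1$ norm dominates the nuclear norm, so $\ell_1$ error $1/2$ requires CPD rank at least $2^{N/2-1}$.

Our main result is that sampling is optimal.

**Theorem 1.** *For every $A\ge1$ there is $c_A>0$ with the following property. Let $N$ be large and $N^{-A}\le\varepsilon\le N^{-1/A}$. There is a distribution on $\{0,1\}^N$, with CDF $F$, such that every real function $G$ with $|F-G|\le\varepsilon$ on $\{0,1\}^N$ satisfies*
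$$\operatorname{rank}_S(G)\ge c_A\,\frac{N}{\varepsilon^2}\qquad\text{for every balanced }S.$$
*For $N^{-1/A}<\varepsilon\le(\log N)^{-3}$, the same holds with the bound divided by $\log^3N$.*

For naive Bayes models, a simpler argument reaches constant accuracy.

**Theorem 2.** *For every $A\ge1$ there is $c_A>0$ with the following property. For large $N$ and $N^{-A}\le\varepsilon\le c_A$, there is a CDF of $N$ binary variables whose naive Bayes approximations with uniform error $\varepsilon$ all have at least $c_AN/\varepsilon^2$ hidden states.*

**Copulas:** By Sklar's theorem, $F(x)=C(F_1(x_1),\dots,F_N(x_N))$ for some copula $C$. An approximation of $C$ gives an approximation of $F$ in the same format and with the same rank. Both theorems therefore hold for copulas.

### 3.2 The key inequality and its interpretation

Let $n=mD$ and $q\ge\log^4n$. Let $u,v,b,g$ be independent, where:

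- $u$ and $v$ are uniform on $\{\pm1\}^m$;
- $b=(b_1,\dots,b_m)$ and $g=(g_1,\dots,g_m)$ lie in $(\mathbb R^D)^m$, and each has $q$-wise independent standard Gaussian coordinates.

The *bilinear part* of a function $f(u,b;v,g)$ is the $n\times n$ matrix $\Xi$ with $D\times D$ blocks
$$\Xi_{ik}=\mathbb E\big[f\,u_iv_k\,b_ig_k^T\big].$$

**Theorem 3.** *Let $m$ be large and $\log^2m\le D\le m^A$. Suppose that $|f|\le1$, and that $f$ is a sum of at most $n^2$ products $\phi(u,b)\psi(v,g)$ of bounded functions. Then $\|\Xi\|_*\lesssim\sqrt D\,\log^{3/2}m$. If also $D\ge m^{1/A}$, then*
$$\|\Xi\|_*\lesssim\sqrt D .$$

Bessel's inequality alone gives $\|\Xi\|_*\le\sqrt{mD}$, which leads only to a rank bound of order $1/\varepsilon^2$. The gain of $\sqrt m$ produces the factor $N$ in Theorem 1. Allowing limited independence is essential, because we must generate $n\gg N$ features from $N$ bits. The proof is in Section 6.1.

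**Sign features:** The theorem also holds when $b,g$ have $q$-wise independent uniform *signs* as coordinates. Multiply each sign by the modulus of a fresh Gaussian; this scales $\Xi$ by $2/\pi$. The functions $\phi$ and $\psi$ may also depend on further variables, provided the two sides remain independent. Taking conditional expectations removes those variables and preserves both $\Xi$ and the hypotheses.

**Corollary 1.** *Let $m$ be large and $m^{1/A}\le D\le m^A$. Let $\mathcal B\subset\{\pm1\}^n$ be the BCH sample space of $q$-wise independent signs, with $q=\lceil\log^4n\rceil$ and $|\mathcal B|\le(2n)^q$ [22]. Let $\mathcal X$ consist of $0$ and the unit vectors*
$$n^{-1/2}(u_1b_1,\dots,u_mb_m),\qquad u\in\{\pm1\}^m,\ b\in\mathcal B.$$
*Put $\varepsilon=c_A/\sqrt D$, for a small constant $c_A>0$. Every map $\mathcal X\to\mathbb R^R$ that preserves squared distances within factors $1\pm\varepsilon$ has $R>n/2\gtrsim\varepsilon^{-2}\log|\mathcal X|$.*

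**Proof:** Translate so that the map fixes $0$. It then preserves inner products within $3\varepsilon$. Let $f$ be the difference of the two Gram matrices, divided by $3\varepsilon$. Its bilinear part is $(I/n-\Phi)/(3\varepsilon)$, where $\operatorname{rank}\Phi\le R$. If $R\le n/2$, this has nuclear norm at least $1/(6\varepsilon)$, which contradicts Theorem 3 for small $c_A$. Finally, $\log|\mathcal X|\asymp m$. ∎

## 4 Constructing the hard distribution

We deduce Theorem 1 from Theorem 3. Put $m=N-1$, $\kappa=\lceil8A\rceil+24$ and $\pi_0=10^{-2\kappa-2}$. For an integer $D_0\in[\log^2N,N^{2A}]$, to be chosen below, set
$$n_0=mD_0,\qquad D=16D_0/\pi_0,\qquad q=\lceil\log^4(mD)\rceil.$$
For each $e\in[n_0]$, draw indices $i_e,k_e$ and $\kappa$-tuples $U_e,V_e$. All entries are independent and uniform in $[m]$.

**Lemma 1.** *For large $N$, both of the following hold with positive probability.*

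1. *In every nonempty family of at most $q$ of the $2n_0$ tuples, at least five indices have odd total multiplicity.*
2. *For every partition of $[m]$ into sets $S_1,\dots,S_4$ of size at least $m/10$, there is $\mathcal E\subset[n_0]$ with $|\mathcal E|\ge\pi_0n_0/4$ such that*
$$i_e\in S_1,\quad U_e\subset S_2,\quad k_e\in S_3,\quad V_e\subset S_4\qquad(e\in\mathcal E),$$
*and no value of $i_e$, or of $k_e$, occurs more than $D$ times in $\mathcal E$.*

**Proof:** If $j$ given tuples violate part 1, all but at most four of their $\kappa j$ positions can be paired so that paired entries agree. Since $\kappa j\le\sqrt m$, this has probability at most
$$5(\kappa j)^4(\kappa j/m)^{(\kappa j-4)/2}\le5m^{3-\kappa j/4}.$$
As $2n_0m^{-\kappa/4}\le m^{-4}$, the sum over all families is $o(1)$.

For a fixed partition, each $e$ meets the four membership conditions with probability at least $\pi_0$. Apply Chernoff's bound and a union bound over $4^m$ partitions. With probability $1-o(1)$, every partition has at least $\pi_0n_0/2$ such $e$.

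By Markov's inequality, $i_e$ or $k_e$ occurs more than $D$ times with probability at most $2D_0/D=\pi_0/8$. With probability at least $1/2$, this affects at most $\pi_0n_0/4$ values of $e$. Discard them. ∎

**The distribution:** Fix such a choice. For $z\in\{0,1\}^m$ put $s_i=2z_i-1$, and let $s_U$ be the product over the entries of a tuple $U$. Define
$$H(z)=\frac1{n_0}\sum_{e=1}^{n_0}s_{i_e}s_{U_e}\,s_{k_e}s_{V_e}=\sum_{T\subset[m]}w_T\prod_{i\in T}z_i .$$
Then $w=\sum_T|w_T|$ lies in $[1,3^{2\kappa+2}]$.

Draw $T$ with probability $|w_T|/w$. Let $(X_1,\dots,X_m)$ be its indicator vector, and let $X_N=\mathbf 1(w_T<0)$. The CDF $F$ of $X$ satisfies
$$H(z)=w\,\big(2F(z,0)-F(z,1)\big). \tag{4}$$

**Proof of Theorem 1:** Let $|F-G|\le\varepsilon$ and $\operatorname{rank}_S(G)=R$, with $S$ balanced. Suppose that $R\le\pi_0n_0/8$.

Substituting $G$ for $F$ in (4) gives a function $\tilde H$ with $|H-\tilde H|\le3w\varepsilon$. It has rank at most $R$ across the induced split of $[m]$. Hence $f=(H-\tilde H)/(3w\varepsilon)$ is bounded by $1$ and has rank at most $2n_0$.

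Halve one side of the split into $S_1,S_2$ and the other into $S_3,S_4$. Take $\mathcal E$ from Lemma 1, and let $z$ be uniform. We define the variables of Theorem 3 as follows:

- $u_i=s_i$ for $i\in S_1$, and $v_k=s_k$ for $k\in S_3$;
- for $e\in\mathcal E$, the sign $s_{U_e}$ is a coordinate of $b_{i_e}$, and $s_{V_e}$ is a coordinate of $g_{k_e}$;
- all unused coordinates are fresh independent signs.

Part 1 of Lemma 1 gives $q$-wise independence. It also gives
$$\mathbb E\big[H\,s_{i_e}s_{U_e}\,s_{k_{e'}}s_{V_{e'}}\big]=\mathbf 1(e=e')/n_0\qquad(e,e'\in\mathcal E).$$
So the $\mathcal E\times\mathcal E$ submatrix of $\Xi$ equals $(I/n_0-\Phi)/(3w\varepsilon)$, where $\operatorname{rank}\Phi\le R$. Therefore
$$\|\Xi\|_*\ge\frac{|\mathcal E|-R}{3w\varepsilon n_0}\gtrsim\frac1\varepsilon .$$

In the first range of $\varepsilon$, take $D_0=\lfloor c/\varepsilon^2\rfloor$. In the second, take $D_0=\lfloor c/(\varepsilon^2\log^3N)\rfloor$. For small $c=c(A)$, the last display contradicts Theorem 3 applied with parameter $3A$. Hence $R>\pi_0mD_0/8$. ∎

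## 5 Conclusions

The low-rank assumption of [1] holds for every distribution at rank $O(N/\varepsilon^2)$, while its PMF analogue can require exponential rank. At polynomially small error, this order is exact for CPD and binary tree formats, with or without probabilistic constraints. Any further saving must come from properties of the data.

Two limits remain. When $1/\varepsilon$ grows more slowly than every power of $N$, our bound is tight only for naive Bayes models. For the other formats it loses a factor $\log^3N$ and requires $\varepsilon\le(\log N)^{-3}$. Our results also concern uniform approximation of the CDF, and do not address the density estimates obtained by differentiating it.

## 6 Supplementary Material

### 6.1 Proof of Theorem 3

We test $f$ against distributions in which $u$ and $v$ are correlated through a matrix built from $b$ and $g$. One test proves the logarithmic bound. Two more, for diffuse and for sparse matrices, remove the logarithm.

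Throughout, $J=\lceil\log_2n\rceil$ and $p=2J$. For large $m$ we have $p\le D$ and $q\ge2p^3$. The *Gaussian law* is the law under which $b,g$ have fully independent coordinates.

#### Step 1: Kernels and tests

We view a kernel $K(u,b;v,g)$ as a family of operators $K(b,g)$ on $L^2(\{\pm1\}^m)$. Let $\|K\|_{\rm op}$ be its norm as an integral operator in all variables, and put $\langle f,K\rangle=\mathbb E[fK]$.

The operator $f$ has rank at most $n^2$ and Hilbert–Schmidt norm at most $1$. Its nuclear norm is thus at most $n$, so
$$|\langle f,K\rangle|\le n\|K\|_{\rm op}. \tag{5}$$
Let $b'$ be an independent copy of $b$. Cauchy–Schwarz, applied to $K$ and to $KK^*$, gives
$$\|K\|_{\rm op}\le\|K(b,g)\|_{L^2},\qquad\|K\|_{\rm op}^2\le\big\|\mathbb E_gK(b,g)K(b',g)^T\big\|_{L^2}. \tag{6}$$

For an $n\times n$ matrix $M$, let $Y_M$ be the $m\times m$ matrix with entries $b_i^TM_{ik}g_k$. Limited independence is handled by two facts.

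- **(T1)** If $K$ is a polynomial of degree at most $q/2$ in each of $b$ and $g$, then $\|K\|_{\rm op}$ has the same value as under the Gaussian law. Indeed, it is determined by the Gram matrices of the monomials involved.
- **(T2)** For even $r\in[p,q]$, the norm $\|Y_M\|_{L^r}$ is at most twice its Gaussian value. Compare both with $\mathbb E\operatorname{tr}(Y_MY_M^T)^{r/2}$, and use $m^{1/r}\le2$.

For an $m\times m$ matrix $O$ with $\|O\|\le1/2$, take jointly Gaussian standard vectors $\zeta,\zeta'$ with $\mathbb E\zeta\zeta'^T=O$. Let $\mathsf K(O)$ be the density of $(\operatorname{sign}\zeta,\operatorname{sign}\zeta')$ relative to the uniform law of $(u,v)$. Since it is a probability density,
$$|\langle f,\mathsf K(O)\rangle|\le1, \tag{7}$$
even when $O$ depends on $b,g$.

Mehler's formula gives
$$\mathsf K(O)=\sum_{j\ge0}\mathsf K_j(O),\qquad\mathsf K_j(O)=W_j^TO^{\otimes j}W_j .$$
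Here $W_j$ is the contraction that maps $\phi$ to the degree-$j$ Hermite component of $\phi\circ\operatorname{sign}$, written as a symmetric tensor. We use the same formula for $\mathsf K_j$ of an arbitrary matrix.

The sign function is odd. The range of $W_j$ is therefore supported on *odd* multi-indices, those in which every index that occurs has odd multiplicity. Also $\mathsf K_1(O)=\frac2\pi u^TOv$, so
$$\langle f,\mathsf K_1(Y_M)\rangle=\tfrac2\pi\langle\Xi,M\rangle. \tag{8}$$

**Lemma 2.** *If $Y=Y(b,g)$ satisfies $\|Y\|_{L^p}\le1/8$, then the polynomial $Q_Y(t)=\sum_{j\le J}t^j\langle f,\mathsf K_j(Y)\rangle$ is bounded by $3$ on $[-1,1]$.*

**Proof:** Put $O=Y\,\mathbf 1(\|Y\|\le1/2)$ and apply (7) to $tO$. By (5) and (6), the terms with $j>J$ total at most $n2^{-J}\le1$. For $1\le j\le J$,
$$\mathbb E\big[\|Y\|^{2j}\mathbf 1(\|Y\|>1/2)\big]\le2^{p-2j}8^{-p}=4^{-p-j}.$$
Replacing $O$ by $Y$ thus changes the $j$-th term by at most $n2^{-p-j}\le2^{-j}$. ∎

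#### Step 2: The logarithmic bound

Under the Gaussian law and conditionally on $b$, the columns of $Y_M$ are independent. Column $k$ is $L_kg_k$, where $L_k$ is the $m\times D$ matrix with rows $b_i^TM_{ik}$. The parameters in (1) and (2) are
$$\sigma^2=\max\Big(\Big\|\sum_kL_kL_k^T\Big\|,\ \max_k\|L_k\|_F^2\Big),\qquad\tau^2=\max_k\|L_k\|^2. \tag{9}$$

The first term in $\sigma^2$ is at most $\|M\|^2\max_i|b_i|^2$. The function $\|L_k\|_F$ is $\|M\|$-Lipschitz in $b$, with mean square at most $D\|M\|^2$. Gaussian concentration and (1) give
$$\|Y_M\|_{L^r}\lesssim\sqrt{rD}\,\|M\|\qquad(p\le r\le D). \tag{10}$$

**Lemma 3.** *For every $M$, we have $|\langle\Xi,M\rangle|\lesssim p^{3/2}\sqrt D\,\|M\|$.*

**Proof:** By (10) and (T2), Lemma 2 applies to $Y=Y_M/(C\sqrt{pD}\|M\|)$ for a large constant $C$. Bernstein's inequality for polynomials gives $|Q_Y'(0)|\le3J$. Now use (8). ∎

This proves the first assertion of Theorem 3.

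#### Step 3: Splitting the test matrix

From now on, $D\ge m^{1/A}$. By duality, we must show that $|\langle\Xi,\Theta\rangle|\lesssim1$ whenever $\|\Theta\|\le D^{-1/2}$.

Put $\Delta=D^{1/10}$. Then $n\le\Delta^{10(A+1)}$, and $\Delta$ exceeds any fixed power of $p$ for large $m$. The blocks of $\Theta$ satisfy
$$\sum_i\Theta_{ik}^T\Theta_{ik}\preceq I/D,\qquad\sum_k\Theta_{ik}\Theta_{ik}^T\preceq I/D. \tag{11}$$
Taking traces, the numbers $\|\Theta_{ik}\|_F^2$ have row and column sums at most $1$. Hence the bipartite graph
$$\Gamma=\{(i,k):\|\Theta_{ik}\|_F^2>1/\Delta\}$$
has all degrees at most $\Delta$.

Let the *diffuse part* $\Theta^{\rm d}$ keep the blocks outside $\Gamma$. Let the *sparse part* $\Theta^{\rm s}$ keep the blocks in $\Gamma$, each multiplied by a sign so that $\xi_{ik}=\langle\Xi_{ik},\Theta^{\rm s}_{ik}\rangle\ge0$. Then
$$|\langle\Xi,\Theta\rangle|\le|\langle\Xi,\Theta^{\rm d}\rangle|+\sum_\Gamma\xi_{ik}. \tag{12}$$
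Both parts satisfy (11). By the Schur test, both have norm at most $2\Delta/\sqrt D$.

For $M$ equal to either part, form $L_k$ from $b$ and $L_k'$ from $b'$. Define
$$\alpha=\Big\|\sum_kL_kL_k^T\Big\|,\qquad\beta=\max_k\|L_kL_k^T\|_F,$$
$$\omega=\Big\|\sum_kL_kL_k'^T\Big\|,\qquad\eta=\max_k\|L_kL_k'^T\|_F.$$

**Lemma 4.** *Under the Gaussian law, for $p\le r\le2p^3$, both parts satisfy*
$$\|\omega\|_{L^r}\le\Delta^{-2},\quad\|\eta\|_{L^r}\le\Delta^{-4},\quad\|\alpha\|_{L^r}\le2,\quad\|Y_M\|_{L^r}\lesssim\sqrt r.$$
*The diffuse part also satisfies $\|\beta\|_{L^r}\le2\Delta^{-1/2}$ and $\|Y_M\|_{L^p}\lesssim1$.*

**Proof:** The matrix $\sum_kL_kL_k'^T$ is $Y_{MM^T}$ evaluated at $(b,b')$. So (10) gives $\|\omega\|_{L^r}\lesssim\sqrt r\,\Delta^{-3}$.

By (11),
$$\mathbb E\|L_kL_k'^T\|_F^2=\Big\|\sum_iM_{ik}^TM_{ik}\Big\|_F^2\le1/D.$$
Hypercontractivity and $m^{1/r}\le2$ give $\|\eta\|_{L^r}\lesssim r\Delta^{-5}$.

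Next, $\mathbb EL_kL_k^T$ is diagonal with entries $\|M_{ik}\|_F^2$. The sum over $k$ of these matrices has norm at most $1$. For the diffuse part, each has Frobenius norm at most $\Delta^{-1/2}$. The bounds on $\alpha$ and $\beta$ now follow from (3) and the bounds on $\omega$ and $\eta$.

Finally, $\|L_k\|_F$ has mean square at most $1$ and is $D^{-1/2}$-Lipschitz in $b$. Thus $\|\sigma\|_{L^r}\lesssim1$ in (9), and $\tau^2\le\beta$. Apply (1) and (2) conditionally on $b$. ∎

#### Step 4: The diffuse part

Let $Y=Y_{\Theta^{\rm d}}$. The point is that averaging over $b$ and $g$ makes the higher Mehler terms polynomially small.

**Lemma 5.** *For $1\le j\le J$, we have $\|\mathsf K_j(Y)\|_{\rm op}\le\Delta^{-j/10}$.*

**Proof:** By (T1) we may use the Gaussian law. Let $\Pi$ project onto odd multi-indices. Since $W_j=\Pi W_j$, it suffices to bound the operator-valued kernel $Y^{\otimes j}\Pi$. By (6), its squared norm is at most $\|T\|_{L^2}$, where
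$$T=\sum_{(k_1,\dots,k_j)\text{ odd}}\mathbb E_g\bigotimes_{s=1}^j(L_{k_s}g_{k_s})(L'_{k_s}g_{k_s})^T.$$

Put $Z_k^{(r)}=\mathbb E_g\big[(L_kg_k)(L_k'g_k)^T\big]^{\otimes r}$. Group the multi-indices by their pattern of equalities; there are at most $j^j$ patterns. The $g_k$ are independent, so each pattern gives a sum, over *distinct* indices, of tensor products of matrices $Z_k^{(r)}$ with $r$ odd.

Möbius inversion on partitions removes the distinctness condition, with coefficients of total absolute value at most $j!$. Each resulting term is a tensor product of unrestricted sums
$$\sum_kZ_k^{(r_1)}\otimes\dots\otimes Z_k^{(r_t)},\qquad r_1,\dots,r_t\text{ odd}. \tag{13}$$
Let $\ell=r_1+\dots+r_t$. If $\ell=1$, then (13) has norm $\omega$.

For $\ell\ge2$, Wick's formula expands (13) into at most $(2j)^\ell$ sums over $k$. Up to fixed permutations of the tensor positions, each summand is a tensor product of $\ell$ factors of the forms
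$$L_kL_k'^T,\qquad\operatorname{vec}(L_kL_k^T),\qquad\operatorname{vec}(L_k'L_k'^T)^T.$$
Write $\bar\alpha,\bar\beta$ for the larger of the values of $\alpha,\beta$ at $b$ and $b'$. Each factor has norm at most $\bar\beta$. Because $r_1$ is odd, at least one factor is $L_kL_k'^T$. For any matrices $X_k$, operator Cauchy–Schwarz gives
$$\Big\|\sum_kL_kL_k'^T\otimes X_k\Big\|\le\bar\alpha\max_k\|X_k\|.$$
So each of these sums has norm at most $\bar\alpha\bar\beta^{\ell-1}$.

It follows that $\|T\|$ is bounded by a sum of at most $(2j^3)^j$ products of $j$ factors from $\{\omega,\bar\alpha,\bar\beta\}$. In each product, at most half of the factors are $\bar\alpha$. Since $2j\le p$, Hölder's inequality and Lemma 4 give
$$\|T\|_{L^2}\le(8j^3\Delta^{-1/4})^j\le\Delta^{-j/5}.\qquad∎$$

By Lemma 4 and (T2), Lemma 2 applies to $\rho Y$ for some constant $\rho\in(0,1]$. Put $j_0=\lceil100(A+1)\rceil$. By (5) and Lemma 5, the coefficients of $Q_{\rho Y}$ beyond degree $j_0$ have total absolute value $O(1)$.

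Deleting them leaves a bounded polynomial of *constant* degree. Its linear coefficient is therefore $O(1)$, and (8) gives
$$|\langle\Xi,\Theta^{\rm d}\rangle|\lesssim1. \tag{14}$$

#### Step 5: The sparse part

Now let $M=\Theta^{\rm s}$ and $Y=Y_M$. Here $\|Y\|$ need not be $O(1)$, so we apply a bounded spectral function. Set
$$\hat Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},$$
and let $O(Y)$ be the upper right block of $\frac12\sin(\hat Y/4)$. Define $\Phi(Y)=\mathsf K(O(Y))$ and $K=\Phi(Y(b,g))$.

By Duhamel's formula, the derivative of $e^{\mathrm i\hat Y/4}$ in directions $Z_1,\dots,Z_r$ has norm at most $\prod_s\|Z_s\|$. The product rule gives
$$\|\partial_{Z_1}\cdots\partial_{Z_r}\mathsf K_j(O(Y))\|\le2^{-j}j^r\prod_s\|Z_s\|. \tag{15}$$
In particular, every derivative of $\Phi$ of fixed order is bounded.

We will use random matrices $Z$ that carry independent signs on $\Gamma$ and vanish elsewhere. They satisfy $\|Z\|\le\Delta$. Write $\partial_e$ for the derivative in the entries $e=(e_1,\dots,e_r)\in\Gamma^r$. Averaging over $r$ independent such matrices gives, for fixed $r$,
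$$\Big\|\sum_{e\in\Gamma^r}\partial_e\Phi\,\partial_e\Phi^T\Big\|=\big\|\mathbb E(\partial_{Z_1}\cdots\partial_{Z_r}\Phi)(\partial_{Z_1}\cdots\partial_{Z_r}\Phi)^T\big\|\lesssim\Delta^{2r}. \tag{16}$$

**High Hermite degrees are negligible.** Work under the Gaussian law, and fix $r=\lceil10(A+1)\rceil$. Let $P^g_{\ge r}$ project onto Hermite degrees at least $r$ in $g$. Let $T_t^g$ replace $g$ by $tg+\sqrt{1-t^2}\,\tilde g$ and average over a fresh Gaussian $\tilde g$. Define $P^b_{\ge r}$ and $T^b_t$ likewise.

For fixed $b,b'$, put
$$h(t)=\mathbb E_g\big[K(b,g)\,(T_t^gK)(b',g)^T\big].$$
The operator $T_t^g$ multiplies degree $j$ by $t^j$. Hence $\mathbb E_g[(P^g_{\ge r}K)(b,g)\,(P^g_{\ge r}K)(b',g)^T]$ is the remainder, at $t=1$, of the Taylor expansion of $h$ at $0$ to degree $r-1$. Its norm is at most $\sup_{t\in[0,1]}\|h^{(r)}(t)\|$.

Let $C$ be the cross-covariance, over $g$, of the entries of $Y(b,g)$ and $Y(b',g)$. It is block diagonal with blocks $L_kL_k'^T$, so $\|C\|\le\eta$. Gaussian interpolation gives
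$$h^{(r)}(t)=\sum_{e,e'\in\Gamma^r}(C^{\otimes r})_{ee'}\,\mathbb E\big[\partial_e\Phi(Y)\,\partial_{e'}\Phi(Y'_t)^T\big],$$
where $Y_t'=Y(b',tg+\sqrt{1-t^2}\,\tilde g)$. By (16), this has norm $\lesssim(\eta\Delta^2)^r$. Now (6) and Lemma 4 yield
$$\|P^g_{\ge r}K\|_{\rm op}\lesssim\Delta^{-r}\le1/n. \tag{17}$$
The same bound holds for $P^b_{\ge r}K$, by symmetry.

**Isolating the bilinear component.** Choose a finitely supported signed measure $\nu$ on $[0,1]$ with
$$\int t^j\,d\nu=\mathbf 1(j=1)\qquad(0\le j<r).$$
It depends only on $A$. Put $\bar K=\iint T_s^bT_t^gK\,d\nu(s)\,d\nu(t)$. Each $T_s^bT_t^gK$ is a probability density in $(u,v)$, so $|\langle f,\bar K\rangle|\lesssim1$.

Let $K_{11}$ be the component of $K$ of Hermite degree one in both $b$ and $g$. Under the Gaussian law, (17) and the choice of $\nu$ give
$$\|\bar K-K_{11}\|_{\rm op}\lesssim1/n. \tag{18}$$

To transfer (18) to the given law, put $d=p^3$. Let $K^\circ$ be the Taylor polynomial in $Y$, at $0$ and of degree $d-1$, of $\sum_{j\le J}\mathsf K_j(O(Y))$. By (15),
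$$\|K(b,g)-K^\circ(b,g)\|\le2^{-J}+2(J\|Y\|)^d/d!.$$
By Lemma 4 and (T2), the right side has $L^2$ norm at most $1/n+2(C_0J/\sqrt d)^d\lesssim1/n$, for a constant $C_0$.

This holds under every $q$-wise independent Gaussian law, and adding the noise of $T_t$ preserves such laws. By (6), replacing $K$ by $K^\circ$ in the definition of $\bar K$ changes it by $O(1/n)$ in operator norm, under either law. After this replacement, (T1) applies. So (18) holds under the given law, and (5) shows that
$$|\langle f,K_{11}\rangle|\lesssim1. \tag{19}$$

**Computing the bilinear component.** Negating $b_i$ negates row $i$ of $Y$ and of $O(Y)$. This has the same effect on $K$ as negating $u_i$. The same holds for $g_k$ and $v_k$. These symmetries force
$$K_{11}=\sum_{i,k}u_iv_k\,b_i^T\Lambda_{ik}g_k,\qquad\Lambda_{ik}=\mathbb E\big[b_ig_k^T\,\Psi_{ik}(Y)\big],$$
with the expectation under the Gaussian law. Here $\Psi_{ik}=\frac2\pi\arcsin O_{ik}$ is the coefficient of $u_iv_k$ in $\Phi$. The matrix $\Psi$ is a compression of $\Phi$, so its derivatives obey the same bounds. Inequality (19) says that $|\langle\Xi,\Lambda\rangle|\lesssim1$.

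Gaussian integration by parts, first in $g_k$ and then in $b_i$, gives $\Lambda_{ik}=\gamma_{ik}M_{ik}+\Lambda'_{ik}$, where
$$\gamma_{ik}=\mathbb E\,\partial_{ik}\Psi_{ik},\qquad\Lambda'_{ik}=\sum_{i',k'}\mathbb E\big[M_{ik'}g_{k'}\,b_{i'}^TM_{i'k}\;\partial_{ik'}\partial_{i'k}\Psi_{ik}\big].$$

We first bound $\Lambda'$. For unit vectors $x,y\in(\mathbb R^D)^m$, put $U_{ik'}=x_i^TM_{ik'}g_{k'}$ and $V_{i'k}=b_{i'}^TM_{i'k}y_k$. Both are supported on $\Gamma$. By (11), $\mathbb E\|U\|_F^2$ and $\mathbb E\|V\|_F^2$ are at most $1/D$. With independent sign matrices $Z,Z'$ on $\Gamma$,
$$x^T\Lambda'y=\mathbb E\sum_{i,k}\Big(\sum_{k'}Z_{ik'}U_{ik'}\Big)(\partial_Z\partial_{Z'}\Psi)_{ik}\Big(\sum_{i'}Z'_{i'k}V_{i'k}\Big).$$
Since $\|\partial_Z\partial_{Z'}\Psi\|\lesssim\Delta^2$, Cauchy–Schwarz gives $\|\Lambda'\|\lesssim\Delta^2/D$. Lemma 3 now gives
$$|\langle\Xi,\Lambda'\rangle|\lesssim p^{3/2}\Delta^{-3}\le1.$$
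We conclude that $\sum_\Gamma\gamma_{ik}\xi_{ik}\lesssim1$.

It remains to bound $\gamma_{ik}$ from below. Let $a_1,a_2$ be the coordinate vectors of $\mathbb R^{2m}$ for row $i$ and column $k$ of $Y$. Duhamel's formula gives
$$\partial_{ik}O_{ik}=\frac18\operatorname{Re}\int_0^1a_1^Te^{\mathrm it\hat Y/4}\,(a_1a_2^T+a_2a_1^T)\,e^{\mathrm i(1-t)\hat Y/4}a_2\,dt.$$
The integrand differs from $1$ by at most $\big(t|\hat Ya_1|+(1-t)|\hat Ya_2|\big)/4$. Every row and column of $Y$ has mean square norm at most $1$, so
$$\mathbb E\,|8\,\partial_{ik}O_{ik}-1|\le1/4.$$
The derivative of $\arcsin$ lies in $[1,2]$ on $[-\frac12,\frac12]$. Therefore
$$\gamma_{ik}\ge\frac2\pi\cdot\frac18\Big(1-2\cdot\frac14\Big)=\frac1{8\pi}.$$

Since every $\xi_{ik}$ is nonnegative, $\sum_\Gamma\xi_{ik}\lesssim1$. Together with (12) and (14), this proves Theorem 3. ∎

### 6.2 Proof of Theorem 2

Let $k=\lceil2A\rceil+2$ and $m=\lfloor N/(2k)\rfloor$. Let $Z$ be uniform on $[m]^k$. Encode each coordinate of $Z$ by a unit vector, giving $X\in\{0,1\}^{km}$. The hard distribution is that of $(X,X)$, with any remaining variables set to zero.

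Consider a naive Bayes approximation with $R$ states and uniform error $\varepsilon$. Thresholding its variables at zero makes them binary. Call its two halves $X,X'$. For every set of variables, the probability that they all vanish is correct within $\varepsilon$.

**The states are nearly point masses.** Fix one of the $k$ coordinates. Let $B\subset[m]$ be its set of ones in $X$, or its set of ones in $X'$, or the union of the two. Under the true distribution, $|B|=1$.

Average over a random set that omits each element of $[m]$ independently with probability $t$. This gives $|\mathbb Et^{|B|}-t|\le\varepsilon$. Taking $t=1/4$ and $t=1/2$, we get
$$\mathbb E\big(2^{-|B|}-\tfrac12\big)^2\le2\varepsilon.$$
Hence $\Pr(|B|\ne1)\le32\varepsilon$. With probability at least $1-96k\varepsilon$, therefore, $X$ and $X'$ encode the same point of $[m]^k$.

Given the hidden state $h$, the vectors $X$ and $X'$ are independent. The conditional probability of this event is thus at most the conditional probability that $X$ encodes its most likely point $z_h\in[m]^k$. So the law of $X$ is within total variation $96k\varepsilon$ of the encoding of $w=\sum_h\lambda_h\delta_{z_h}$.

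**Point masses must be numerous.** Let $\mu$ be $w$ minus the uniform distribution on $[m]^k$. By the above, $|\mu(S_1\times\dots\times S_k)|\lesssim\varepsilon$ for all $S_j\subset[m]$. Therefore, for all sign vectors $s_1,\dots,s_k$,
$$\Big|\sum_z\mu(z)\prod_js_j(z_j)\Big|\lesssim\varepsilon.$$
Choose $s_2,\dots,s_k$ at random and then $s_1$ optimally. The multilinear Khintchine inequality gives
$$\sum_{i=1}^m\|\mu(i,\cdot)\|_2\lesssim\varepsilon. \tag{20}$$

If $R>m^k/16$, then $R\ge N/\varepsilon^2$ for large $N$, and we are done. Assume $R\le m^k/16$.

The first marginal of $w$ is within total variation $O(\varepsilon)$ of uniform. For small $c_A$, at most $m/4$ of the slices $\{z_1=i\}$ have mass below $1/(2m)$. At most $m/4$ slices contain more than $4R/m$ atoms.

In each of the remaining slices, the atoms carry $\mu$-mass at least
$$\frac1{2m}-\frac{4R}{m^{k+1}}\ge\frac1{4m}.$$
By Cauchy–Schwarz, such a slice has $\|\mu(i,\cdot)\|_2\ge1/(8\sqrt{mR})$. There are at least $m/2$ of them, so (20) gives $\sqrt{m/R}\lesssim\varepsilon$. Hence $R\gtrsim N/\varepsilon^2$. ∎
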